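\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\bigskip{\it #1---}}
\newcommand{\claim}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Isotropic Conductors Joined to Their Mirror Images:\\
Independent Parity Blocks and Ohm's Law in the Localized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random-matrix theory of left-right symmetric cavities postulates that the
even and odd blocks of the $S$-matrix are independent. We prove their
asymptotic independence for every conductor made of an isotropic half, a
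mode-independent barrier, and the image of the half under a unitary symmetry.
The only small parameter is $g/(M\sqrt\Gamma)$, where $g$ is the conductance of
the half, $M$ the number of modes at the mirror, and $\Gamma$ the transparency
of the barrier. As it tends to zero the mean conductance is asymptotic to
$g/2$, whether the half is ballistic, diffusive or localized, and for bounded
$g$ the whole distribution is determined. For disordered wires in the isotropic
(DMPK) model, the symmetry doubles the decay length of the mean conductance. We
derive the scaling equation of these wires and, in the metallic regime, obtain
the weak-localization correction and the Gaussian fluctuations with any
symmetric scatterer at the center. Finally, we construct deterministic planar
billiards whose energy statistics converge, in an iterated limit, to the
postulated ensemble.
\end{abstract}
\maketitle

A conductor with a mirror plane between its leads is determined by one of its
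halves. A wave entering from the left is the sum of an even and an odd wave,
and it is transmitted to the extent that the half returns these two
differently. Transport therefore depends on the {\it joint} law of two
scattering matrices, $S_+$ and $S_-$, which are produced by the same walls and
the same impurities.

For chaotic cavities, Baranger and Mello \cite{BM,GMMB} took $S_+$ and $S_-$ to
be independent members of the circular orthogonal ensemble (COE). They deduced
that weak localization is absent and that the conductance variance for many
modes is doubled, and they found good agreement with energy averages computed
in billiards. The same hypothesis underlies the later treatments of direct
processes \cite{MM} and of transmission eigenvalues \cite{GRS}. Semiclassical
calculations support it, and predict that the symmetry can make a central
tunnel barrier transparent \cite{Whitney}. We know of no proof of the
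independence from properties of the half.

Less is known about disordered conductors. Weak localization in symmetric
diffusive samples was studied by diagrams in Ref.~\cite{HSB}. Enhanced
transmission through a barrier between symmetric slabs, with a return of open
channels, has been found in simulations and experiments and described by a
fitted model \cite{Cheron}. Borcea and Garnier \cite{BG} derived the
enhancement of the mean intensity for layered media and for weakly perturbed
waveguides. The many-mode scaling theory of Dorokhov, Mello, Pereyra and Kumar
(DMPK) \cite{DMPK,RMP} appears to have had no symmetric counterpart.

In this paper we treat cavities and wires together. Our hypothesis is the usual
one for systems {\it without} spatial symmetry: the half mixes the modes
isotropically. We show that (1)~across a mode-independent barrier the parity
blocks become independent when a single parameter is small, uniformly in the
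transmission eigenvalues of the half; (2)~symmetric DMPK wires obey a closed
scaling equation, whose conductance statistics we find in the metallic regime;
and (3)~the mean conductance of a thick symmetric wire is given by Ohm's law for
its two halves, even far beyond the localization length. We then (4)~derive the
ensemble of Ref.~\cite{BM} from the Helmholtz equation, with no statistical
hypothesis, for a specially constructed sequence of billiards.

\head{Structure of the $S$-matrix}
We consider a unitary symmetry of order two which exchanges the leads. Examples
are reflection at zero magnetic field ($\beta=1$) and inversion in a field
($\beta=2$). Reflection in a field is antiunitary and is not treated. We write
$\|\cdot\|$ for the Hilbert--Schmidt norm and $C,c$ for positive constants.

The $S$-matrix has the form
$\bigl[\begin{smallmatrix}r&t\\ t&r\end{smallmatrix}\bigr]$. Its parity blocks
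$S_\pm=r\pm t$ are unitary, and symmetric if $\beta=1$. Put
\begin{equation}
H=\tfrac12(1-S_+S_-^\dagger),\qquad Y=\tr H .
\end{equation}
Then $tt^\dagger=HH^\dagger=(H+H^\dagger)/2$. The eigenvalues of $H$ are
$1/(1+i\xi_n)$ with $\xi_n$ real or infinite. The transmission eigenvalues and
the conductance are
\begin{equation}
T_n=\frac1{1+\xi_n^2},\qquad T=\re Y=\tfrac14\|S_+-S_-\|^2 .
\end{equation}
We call $Y$ the {\it admittance}.

The conductor consists of a half, a symmetric core, and the image of the half,
joined through $M$ modes. The core is a {\it barrier} if its parity blocks are
scalars $z_\pm$. Its transparency $\Gamma\in(0,1]$ is given by
$|z_+-z_-|=2\sqrt\Gamma$, and $\Gamma=1$ includes the case of no barrier at all.

Let $\tau$ be the $M\times M$ diagonal matrix of transmission eigenvalues of the
half, and set
\[
g=\tr\tau,\qquad D=\sqrt{1-\tau},\qquad \gamma=(1-D)/(1+D)\le\tau .
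\]
Totally reflected lead modes do not affect $Y$, so by adding or discarding them
we may give the lead $M$ modes. In the polar decomposition \cite{RMP}, the half
has outer and inner reflection matrices $-u_1Du_2$ and $v_1Dv_2$, and
transmission matrices $v_1\sqrt\tau\,u_2$ and $u_1\sqrt\tau\,v_2$. Summing the
reflections between the half and a barrier gives $S_\pm=u_1s(z_\pm)u_2$, where
$U=v_2v_1$ and
\begin{equation}\label{s}
s(z)=-D+\sqrt\tau\,zU(1-zDU)^{-1}\sqrt\tau=1-\frac2{1+K(z)},\qquad
K(z)=\sqrt\gamma\;\frac{1+zU}{1-zU}\;\sqrt\gamma .
\end{equation}
The second form follows from
$s=\tau^{-1/2}(zU-D)(1-zDU)^{-1}\tau^{1/2}$, and by continuity if $\tau$ is
singular.

The half is {\it isotropic} if its law is unchanged when a reflectionless mode
mixer, reciprocal for $\beta=1$, is attached to its inner side. Then $U$ may be
taken from the circular ensemble of index $\beta$, independently of
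$\tau,u_1,u_2$. We condition on these three and assume $g>0$. For $|z|=1$ the
law of $s(z)$ is the Poisson kernel $P_\tau$ \cite{Poisson}. It depends
continuously on $\tau$. If $\tau$ has $N$ nonzero entries, it is a law on
$N\times N$ matrices which does not depend on $M$, and it is the circular
ensemble when these entries equal $1$.

We need two sum rules. Let $a_k=\|\sqrt\tau\,U(DU)^{k-1}\sqrt\tau\|^2$ be the
squared norm of the $k$th Taylor coefficient of $s$, and let
$f_k=\|(DU)^k\|^2$. Inserting $\tau=1-D^2$ gives $a_k=f_{k-1}-2f_k+f_{k+1}$. The
$f_k$ are nonnegative and nonincreasing, with $f_0=M$ and $f_1=M-g$. Hence
\begin{equation}\label{sum}
\sum_{k\ge1}a_k=g,\qquad \sum_{k\ge1}k\,a_k\le M .
\end{equation}
Different Taylor coefficients are uncorrelated, because $e^{i\alpha}U$ has the
law of $U$. Therefore $\av s=-D$ and $\av{\|s+D\|^2}=g$ on the unit circle, and
\begin{equation}\label{mean}
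\av T=\tfrac14\sum_k\av{a_k}\,|z_+^k-z_-^k|^2\le\min\{g,\,M\sqrt\Gamma\} .
\end{equation}
Here we used $|z_+^k-z_-^k|^2/4\le\min\{1,k\sqrt\Gamma\}$.

\head{Independence of the parity blocks}
Both blocks are functions of the same matrix $U$. Their dependence is controlled
by
\begin{equation}
\chi=\frac{g}{M\sqrt\Gamma}.
\end{equation}
The denominator is the modulus of the admittance of the barrier, whose
conductance is only $M\Gamma$.

\claim{Theorem 1}{There is a bounded function $\epsilon$, with
$\epsilon(\chi)\to0$ as $\chi\to0$, such that the following holds for
$\beta=1,2$ and all $M$, $\tau$ and $\Gamma$. For an isotropic half and a
barrier, the matrices $s(z_\pm)$ can be coupled with independent matrices
$s'_\pm$, each of law $P_\tau$, so that}
\begin{equation}\label{main}
\av{\|s(z_+)-s'_+\|^2+\|s(z_-)-s'_-\|^2}\le g\,\epsilon(\chi).
\end{equation}

The error is measured against $g$, the total variance of one block. The theorem
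thus retains its content for an insulator.

\medskip{\it Proof.}
We use three standard properties of the circular ensembles \cite{Dyson}.
\begin{itemize}
\item[(i)] $U=O\,{\rm diag}(e^{i\theta_j})\,O^\dagger$, where $O$ is Haar
distributed in $O(M)$ or $U(M)$ and is independent of the eigenphases.
\item[(ii)] $\av{|\tr U^k|^2}\le2M$ for $k\ne0$.
\item[(iii)] The $n$-point function $\rho_n$ of the eigenphases is
$(M/2\pi)^n$ times an $n\times n$ determinant ($\beta=2$) or a $2n\times2n$
Pfaffian ($\beta=1$) of a fixed kernel. The entries linking $\theta_i$ and
$\theta_j$ are bounded by $C/(1+M|e^{i\theta_i}-e^{i\theta_j}|)$.
\end{itemize}

Suppose that the law of a matrix $\Delta$ is invariant under conjugation by the
group in (i). Then $\av{|\Delta_{ij}|^2}\le CM^{-2}\av{\|\Delta\|^2+|\tr\Delta|^2}$.
For $i\ne j$ this follows from permutation symmetry, and for $i=j$ from the
fourth moments of a random unit vector. Since $\tr\gamma\le g$,
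\begin{equation}\label{iso}
\av{\|\sqrt\gamma\,\Delta\sqrt\gamma\|^2}\le Cg^2M^{-2}\av{\|\Delta\|^2+|\tr\Delta|^2}.
\end{equation}
Let $f$ be a function on the circle with mean $\bar f$ and mean square
$\|f\|_2^2$. Applying (\ref{iso}) to $\Delta=f(U)-\bar f$, and using (ii) and
$\|\gamma\|^2\le g$, we get
\begin{equation}\label{fun}
\av{\|\sqrt\gamma\,f(U)\sqrt\gamma\|^2}\le2g|\bar f|^2+Cg^2\|f\|_2^2/M .
\end{equation}
Finally, if $K$ and $K'$ have nonnegative Hermitian parts, then
$s=1-2(1+K)^{-1}$ and $s'=1-2(1+K')^{-1}$ are contractions, and the resolvent
identity gives
\begin{equation}\label{lip}
\|s-s'\|^2\le4\min\{\|K-K'\|^2,\ {\rm rank}(K-K')\}.
\end{equation}

Taking $s'_\pm$ independent of $U$ gives (\ref{main}) with $4$ in place of
$\epsilon$. It remains to show that along any sequence with $\chi\to0$ the best
error is $o(g)$. We may assume that $\beta$ is fixed and that $g$ has a limit in
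$[0,\infty]$. Fix a large integer $A$. We modify the pair $s(z_\pm)$ in four
steps, and call the mean square change the {\it cost}.

{\it Step 1: smoothing.} Put $\eta=g/(M\sqrt A)$, which tends to zero, and
replace $z_\pm$ by $(1-\eta)z_\pm$. By (\ref{sum}) the cost for each block is
\[
\sum_k\av{a_k}[1-(1-\eta)^k]^2\le\eta M=g/\sqrt A .
\]

{\it Step 2: localization in the spectrum.} The matrices $K$ are now
$\sqrt\gamma\,O\,{\rm diag}\,F(\theta_j+\arg z_\pm)\,O^\dagger\sqrt\gamma$, where
\[
F(\theta)=\frac{1+(1-\eta)e^{i\theta}}{1-(1-\eta)e^{i\theta}} .
\]
On $[-\pi,\pi]$ the imaginary part of $F$ is odd, and
\[
|F|\le\frac C{\eta+|\theta|},\qquad
0\le\re F\le\frac{C\eta}{\eta^2+\theta^2},\qquad |F'|\le\frac C{\eta^2}.
\]
Divide $[-A\eta,A\eta]$ into $A^3$ equal cells. Let $b$ equal the midpoint value
of $F$ on each cell, and zero elsewhere. The mean of $F-b$ is $O(1/A)$ and its
mean square is $O(1/(A\eta))$. By (\ref{fun}) and (\ref{lip}), replacing $F$ by
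$b$ costs at most $Cg/\sqrt A$.

Each block now involves only the eigenphases in an arc $I_\pm$ of length
$2A\eta$, and their eigenvectors. Since $A\eta=o(\sqrt\Gamma)$, the arcs are
eventually at distance at least $\sqrt\Gamma$ from each other. They contain
$n_\pm$ eigenphases, and (iii) gives
\begin{equation}\label{counts}
\av{n_+n_-}\le C_Ag^2,\qquad \av{n_\pm^2}\le C_A(g+g^2).
\end{equation}

{\it Step 3: eigenvectors.} Given the eigenphases, the two sets of eigenvectors
form frames $E_\pm$ of size $M\times n_\pm$. We can generate them by taking
independent uniform frames $E_+$ and $E'$, and letting $E_-$ be the isometric
polar factor of $(1-E_+E_+^\dagger)E'$. By invariance, $E_-$ is then uniform
among the frames orthogonal to $E_+$. If $\sin\alpha_l$ are the singular values
of $E_+^\dagger E'$, then
\[
\|E_--E'\|^2=2\sum_l(1-\cos\alpha_l)\le2\|E_+^\dagger E'\|^2 ,
\]
and the right side has conditional mean $2n_+n_-/M$.

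Replace $E_-$ by $E'$. This changes $K$ by $\sqrt\gamma\,\Delta\sqrt\gamma$,
where $\Delta$ is traceless, has a conjugation invariant law, and obeys
$\|\Delta\|\le C\|E_--E'\|/\eta$. By (\ref{iso}), (\ref{lip}) and
(\ref{counts}) the cost is at most $C_Ag^2/M\le C_A\chi g=o(g)$.

{\it Step 4: eigenphases.} Let ${\bf n}_\pm$ be the vectors listing the numbers
of eigenphases in the cells of $I_\pm$. Given these vectors, the two blocks are
now independent, and the law of each depends on its own vector only. Changing a
vector from ${\bf n}$ to ${\bf n}'$ amounts, after a permutation absorbed in the
Haar matrix, to changing at most $|{\bf n}-{\bf n}'|_1$ diagonal entries. By the
rank bound in (\ref{lip}) this costs at most $4|{\bf n}-{\bf n}'|_1$. It is
therefore enough to couple $({\bf n}_+,{\bf n}_-)$ with an independent pair at
mean $\ell^1$ distance $o(g)$.

If $g\to\infty$, replace each count by the integer part of its mean. By (ii) the
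variance of a count is at most twice its mean, so the distance is $O_A(\sqrt g)$.

If $g$ stays bounded, compare the joint law with the product of its marginals.
By inclusion--exclusion their total variation distance is at most
\begin{equation}
d=\sum_{p,q\ge1}\frac{2^{p+q}}{p!\,q!}\int_{I_+^p\times I_-^q}
|\rho_{p+q}-\rho_p\otimes\rho_q| .
\end{equation}
By (iii) and Hadamard's inequality, the $(p,q)$ term is at most
$(C_Ag)^{p+q}(p+q)^{(p+q)/2}/(p!\,q!)$, and these bounds are summable. If
$g\to0$, then $d=O(g^2)$. If $g$ has a positive limit, then
$M\sqrt\Gamma\to\infty$, the entries linking the two arcs tend to zero
uniformly, and $d\to0$ by dominated convergence. In both cases $d=o(g)$. By
(\ref{counts}) and the Schwarz inequality, a maximal coupling has mean $\ell^1$
distance $O_A(\sqrt{gd})=o(g)$.

We have obtained independent matrices $\tilde s_\pm$ at total cost
$Cg/\sqrt A+o(g)$. To restore the marginals, apply to each $\tilde s_\pm$,
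independently, the conditional law of $s(z_\pm)$ given $\tilde s_\pm$. This
multiplies the cost by at most $4$. Since $A$ is arbitrary, the theorem
follows. \done

Let $T'=\|s'_+-s'_-\|^2/4$. This is the conductance in the ensemble proposed for
a symmetric chaotic cavity with contacts of transparencies $\tau$ \cite{MM}. Its
mean is exactly $g/2$.

\claim{Corollary 1}{For an isotropic half and a barrier,
$\av{|T-T'|}\le2g\sqrt{\epsilon(\chi)}$. In particular $\av T/g\to1/2$ as
$\chi\to0$. For every $\chi$, and with an absolute constant $c>0$,}
\begin{equation}\label{two}
c\,\Gamma^{3/2}g\le\av T\le g .
\end{equation}

{\it Proof.} The first bound follows from (\ref{main}), (\ref{mean}) and the
Schwarz inequality. It gives $\av T\ge g/4$ for $\chi$ below some $\chi_0>0$.
For $\chi\ge\chi_0$, the first term of (\ref{mean}) gives
$\av T\ge\Gamma\av{a_1}\ge\Gamma g^2/(M+1)\ge\chi_0\Gamma^{3/2}g/2$. \done

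The scale of the condition on $\chi$ cannot be improved, since (\ref{mean})
gives $\av T\le g/\chi$.

\claim{Corollary 2}{Let the lead have a fixed number $N$ of modes, and let the
$S$-matrix of the half belong to the circular ensemble of dimension $N+M$. As
$M\sqrt\Gamma\to\infty$, the pair $(S_+,S_-)$ converges in law to two
independent circular ensembles of dimension $N$.}

{\it Proof.} The half is isotropic and $g\le N$, so $\chi\to0$. Also
$\av{N-g}\le N(N+1)/(N+M)\to0$, so the $N$ nonzero transmission eigenvalues tend
to $1$. Apply Theorem~1, and absorb $u_1,u_2$ by invariance. \done

The zero-field left-right results of Ref.~\cite{BM} are thus consequences of the
ordinary random-matrix hypothesis for the half. They hold even across a barrier
whose own conductance tends to zero, such as $\Gamma=M^{-3/2}$.

\head{Scaling equation for wires}
Now let the half be a disordered wire of $L$ mean free paths, and let the core
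be any fixed symmetric scatterer. Put $\kappa=(\beta M+2-\beta)/2$ and
$x=L/\kappa$. In the DMPK model \cite{DMPK,RMP} the transfer matrix solves the
Stratonovich equation
$d{\cal M}=\bigl[\begin{smallmatrix}0&dB\\ dB^\dagger&0\end{smallmatrix}\bigr]\circ{\cal M}$
with ${\cal M}(0)=1$. Here $B$ is a complex matrix Brownian motion, symmetric
for $\beta=1$, with
\begin{equation}\label{ito}
dB\,X\,dB^\dagger=dB^\dagger X\,dB=\tfrac12[\beta\tr X+(2-\beta)X^T]\,dx,
\qquad dB\,X\,dB=0 .
\end{equation}
The transfer matrix acts on reflection matrices by invertible fractional linear
maps. In It\^o form, adding a slice at the outer end gives
\begin{equation}\label{ric}
dS=dB-S\,dB^\dagger S-\kappa S\,dx .
\end{equation}
Started from $0$, this is the reflection matrix of the half. Started from the
two parity blocks of the core, with the {\it same} $B$, it gives $S_\pm$.

\claim{Theorem 2}{For a symmetric DMPK wire with any core, the unordered
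variables $\xi_n$ form a Markov process in $x$. Where they are finite and
distinct, its generator is}
\begin{equation}\label{gen}
{\cal L}=\frac1J\sum_{n=1}^M\frac\partial{\partial\xi_n}(1+\xi_n^2)\,J\,
\frac\partial{\partial\xi_n},\qquad J=\prod_{m<n}|\xi_m-\xi_n|^\beta .
\end{equation}

The $\xi_n$ run over the whole line, and their signs enter the dynamics although
$T_n$ does not see them. For $\beta=2$, (\ref{gen}) is one of the Hua--Pickrell
diffusions studied in probability theory \cite{Assiotis}.

\medskip{\it Proof.}
The law of (\ref{ric}) is invariant under $S\to u_1Su_2$, with $u_2=u_1^T$ if
$\beta=1$. Such a transformation takes $S_-$ to $1$ and $S_+$ to a diagonal
matrix. The orbits of pairs are therefore labeled by the spectrum of $H$, which
proves the Markov property.

Let $S_1,S_2$ be any two solutions of (\ref{ric}) that are contractions,
symmetric if $\beta=1$. Put $Q=S_1S_2^\dagger$, $H=(1-Q)/2$ and $p_k=\tr H^k$.
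By (\ref{ito}),
\begin{equation}\label{dH}
dH=-H\,dB\,S_2^\dagger-S_1\,dB^\dagger H
-\bigl[\tfrac\beta2(MH-p_1Q)+(2-\beta)H^2\bigr]dx .
\end{equation}
Write $q_n=\tr H^nQ=p_n-2p_{n+1}$, with $p_0=M$. The second-order It\^o term in
$dp_k$ is $\frac k2\sum_{n=0}^{k-2}[\beta p_{k-n}q_n+(2-\beta)q_k]\,dx$, where we
used $(S_2^\dagger H^nS_1)^T=H^nQ$ for $\beta=1$. The terms containing $M$
cancel, and the drift of $p_k$ is
\begin{equation}\label{drift}
\frac{\beta k}2\Bigl[\sum_{n=1}^{k-1}p_np_{k-n}-2\sum_{n=1}^kp_np_{k+1-n}\Bigr]
+\frac{(2-\beta)k}2\bigl[(k-1)p_k-2kp_{k+1}\bigr].
\end{equation}
The martingale part of (\ref{dH}) gives
\begin{equation}\label{cov}
dp_k\,dp_l=2kl\,(p_{k+l}-2p_{k+l+1})\,dx,\qquad
|dp_k|^2=2k^2\sum_nT_n^k\,dx ,
\end{equation}
the second formula for unitary $S_1,S_2$ only.

In the variables $h_n=1/(1+i\xi_n)$ the operator (\ref{gen}) reads
\[
\sum_nh_n^2\,\partial_n(1-2h_n)\partial_n
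+\beta\sum_{m\ne n}\frac{(1-2h_n)h_nh_m}{h_n-h_m}\,\partial_n .
\]
Applied to $\sum_nh_n^k$, it gives (\ref{drift}) and the first formula of
(\ref{cov}). Where the $\xi_n$ are finite and distinct they are locally
holomorphic functions of $p_1,\dots,p_M$, so It\^o's formula identifies their
generator. \done

\head{Statistical properties of $T$: metallic wires}
For $k=1$ the leading term of (\ref{drift}) is $-\beta Y^2$. Thus the wire adds
the real resistance $\beta x$ to the complex impedance $1/Y$ of the core. Let the
core have admittance $Y_0\ne0$ and moments $p_k(0)$, and define
\begin{equation}
\zeta=\frac1{Y_0}+\beta x,\quad u=\frac1{Y_0\zeta},\quad
\nu_2=\frac{p_2(0)}{Y_0}-\frac13,\quad
\nu_3=\frac{p_3(0)}{Y_0}-\frac2{15}-\frac{\nu_2}2-3\nu_2^2 .
\end{equation}

\claim{Theorem 3}{Consider any sequence of symmetric DMPK wires, with arbitrary
mode numbers, lengths and cores, for which $\zeta\to0$. Then $T-\av T$ is
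asymptotically Gaussian, and}
\begin{align}
\av T&=\re\Bigl\{\frac1\zeta-\frac{2-\beta}\beta
\Bigl[\frac{1-u^2}6+\nu_2u^2(1-u)\Bigr]\Bigr\}+o(1),\label{wlc}\\
\beta\var T&=\frac{1-|u|^4}4+\re\Bigl\{\frac{1-u^4}{60}-2\nu_3u^4(1-u)
-3\nu_2^2u^4(1-u^2)\Bigr\}+o(1).\label{var}
\end{align}

The proof adapts the moment method of Mello and Stone \cite{MS} to complex
moments. The first term of (\ref{var}) comes from the second formula of
(\ref{cov}).

\medskip{\it Proof.}
Since the flow is injective, $\re Y=T>0$ at every length. Put $Z=1/Y$ and
$m_k=p_kZ$. For $k\ge2$ we have $|p_k|\le\sum_nT_n^{k/2}\le T\le|Y|$, so
$|m_k|\le1$. Let $y\in[0,x]$ be the running length. By (\ref{drift}) and
(\ref{cov}),
\begin{equation}\label{dZ}
dZ=[\beta+(2-\beta)m_2Z+2(m_2-2m_3)Z^2]\,dy+d{\cal N},
\end{equation}
where the martingale ${\cal N}$ satisfies
\begin{equation}\label{dN}
|d{\cal N}|^2=2|Z|^2\re Z\,dy,\qquad (d{\cal N})^2=2(m_2-2m_3)Z^3\,dy .
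\end{equation}
Write $\zeta_y=1/Y_0+\beta y$ and $\lambda=|\zeta|$. Since $\re(1/Y_0)>0$, the
modulus $|\zeta_y|$ increases and $\beta y\le|\zeta_y|\le\lambda$. Until $|Z|$
reaches $2\lambda$, the correction to the drift in (\ref{dZ}) integrates to
$O(\lambda^2)$, and ${\cal N}$ has quadratic variation $O(\lambda^4)$. The
exponential martingale inequality gives
\begin{equation}\label{tail}
{\rm Prob}\bigl\{\sup\nolimits_{y\le x}|Z_y-\zeta_y|>a\lambda^2\bigr\}\le Ce^{-ca^2},
\qquad 0\le a\le1/(2\lambda).
\end{equation}

{\it Higher moments.} For $k\ge2$, It\^o's formula for $p_kZ^{2k}$ gives
\begin{gather*}
d(m_kZ^{2k-1})=\bigl[\beta R_kZ^{2k-2}+O(|Z|^{2k-1})\bigr]dy+d{\cal N}_k,\qquad
|d{\cal N}_k|^2=O(|Z|^{4k-1})\,dy,\\
R_k=\frac k2\Bigl[\sum_{n=1}^{k-1}m_nm_{k-n}-2\sum_{n=2}^{k-1}m_nm_{k+1-n}\Bigr].
\end{gather*}
The two remainders integrate to $O(\lambda^{2k})$ in probability, and $R_k$
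involves only lower moments. Let $m_k^0$ solve the same equations with
$Z=\zeta_y$, without remainders, and with the same initial values. These
functions are bounded, by induction. For any fixed $\delta>0$, the lengths with
$|\zeta_y|<\delta\lambda$ have measure at most $\delta\lambda$. A second
induction, using (\ref{tail}), therefore shows that $m_k-m_k^0\to0$ in
probability, uniformly on $|\zeta_y|\ge\delta\lambda$ for every $\delta>0$.
Since $R_2=1$ and $R_3=3m_2-3m_2^2$, we find, with $u_y=1/(Y_0\zeta_y)$,
\begin{equation}
m_2^0=\tfrac13+\nu_2u_y^3,\qquad
m_2^0-2m_3^0=\tfrac1{15}-2\nu_3u_y^5-6\nu_2^2u_y^6 .
\end{equation}

{\it The limit law.} By (\ref{tail}), $Y-1/\zeta=-(Z-\zeta)/\zeta^2+o(1)$ in
probability. Inserting $m_2^0$ in the drift of (\ref{dZ}) produces the
correction in (\ref{wlc}). By (\ref{dN}), the two quadratic variations of
${\cal N}/\zeta^2$ are, up to $o(1)$ in probability,
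\[
\frac{1-|u|^4}{2\beta}\qquad\text{and}\qquad
\frac2\beta\Bigl[\frac{1-u^4}{60}-2\nu_3u^4(1-u)-3\nu_2^2u^4(1-u^2)\Bigr].
\]
The quadratic variation of the real part is half the real part of their sum.
Along any subsequence on which the bounded numbers $u,\nu_2,\nu_3$ converge, the
central limit theorem for continuous martingales gives the stated Gaussian law.

{\it Convergence of the mean and variance.} We claim that
\begin{equation}\label{small}
{\rm Prob}\{|Z_x|\le\delta\}\le Ce^{-c/\delta^2},\qquad 0<\delta\le\lambda/5 .
\end{equation}
Let $y_0=\max\{0,x-5\delta\}$. On $[y_0,x]$ the martingale
$\int_{y_0}^y{\bf 1}\{|Z|\le20\delta\}\,d{\cal N}$ has quadratic variation
$O(\delta^4)$. It therefore stays below $\delta$ in modulus, except on an event
with the probability stated. Suppose that it does, and that $|Z_x|\le\delta$.
Going backward from $x$, Eq.~(\ref{dZ}) gives $|Z_y-Z_x+\beta(x-y)|\le3\delta$
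as long as $|Z|\le20\delta$. This implies $|Z_y|\le14\delta$, so it holds down to
$y_0$. If $y_0=x-5\delta$ we get $\re Z_{y_0}<0$, and if $y_0=0$ we get
$\lambda\le4\delta$. Both are impossible, which proves (\ref{small}).

It follows that $\av{|Y|^8}\le C\lambda^{-8}$. Together with (\ref{tail}), this
bounds the fourth moment of $Y-1/\zeta$, so its first two moments converge.
\done

\begin{table}[t]
\caption{DMPK wires of total length $2L$ with no barrier. The first two rows hold
for $M\to\infty$ and $L/M\to0$, with $u=1/(1+2L)$; the entries without symmetry
are from Ref.~\cite{MS}. The last row holds for $\min\{M,L\}\to\infty$, with no
upper bound on $L$.}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & no symmetry & symmetric\\ \hline
$\av T-Mu$ \ ($\beta=1$) & $-\frac13(1-u)^3$ & $-\frac16(1-u)^2(1-4u)$\\[2pt]
$\beta\var T$ & $\frac2{15}(1-6u^5+5u^6)$ & $\frac4{15}(1-6u^5+5u^6)$\\[2pt]
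$\av T$ & $\av{g(2L)}$ & $[\frac12+o(1)]\,\av{g(L)}$
\end{tabular}
\end{ruledtabular}
\end{table}

With no barrier, $Y_0=M$, $\nu_2=2/3$ and $\nu_3=-4/5$. The results are in
Table~I. The symmetry doubles the limiting variance at every length. The
weak-localization correction is positive for $2L<3$, then changes sign, and
tends to $-1/6$.

A barrier has $1/Y_0=(1+i\xi_0)/M$ with $\xi_0^2=(1-\Gamma)/\Gamma$. It therefore
enters as a {\it reactance}: for $M\to\infty$ at fixed $L$ and $\Gamma$,
\begin{equation}
\frac{\av T}M\to\frac{1+2L}{(1+2L)^2+\xi_0^2}.
\end{equation}
This has the form of the semiclassical double-dot formula \cite{Whitney}, and it
describes the enhancement of Ref.~\cite{Cheron} without a fitted parameter. We
can also locate the return of the open channels. Exchanging $S_+$ and $S_-$ if
necessary, take $\xi_0>0$. Put $v_n=\arsinh\xi_n$, so that $T_n=1/\cosh^2v_n$.

\claim{Corollary 3}{For a symmetric DMPK wire with a barrier, let
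$\xi_0\to\infty$, $\xi_0/M\to0$ and $2L/\xi_0\to\sigma\in(0,\infty)$. Then
$\beta x\sum_n\delta_{v_n}$ converges vaguely, in probability, to a measure with
a density. Almost everywhere, this density is zero for $v<v_*$ and positive for
$v>v_*$, where}
\begin{equation}
v_*=\arsinh(1/\sigma)-\sqrt{1+\sigma^2}.
\end{equation}

The limiting density reaches $T_n=1$ when $v_*=0$, that is at
$\sigma=0.6627\ldots$, the Laplace limit of Kepler's equation.

\medskip{\it Proof.}
We use the method of characteristics of Ref.~\cite{BRM}. In the strip
$|\re\phi|<\pi/2$ let $G(\phi)=\sum_n\sin\phi/(\cos\phi+i\xi_n)$. On compact sets
$|G|\le C|Y|$, and near $0$ we have $G=\sin\phi\sum_kp_k(1-\cos\phi)^{k-1}$. The
preceding proof and Vitali's theorem show that $\beta xG$ converges in
probability to an analytic function $I$, whose Taylor coefficients are governed
by the first bracket of (\ref{drift}). That part of the hierarchy is equivalent
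to $\partial_yG=-\beta G\,\partial_\phi G$. The initial value, multiplied by
$\beta x$, tends to $-i\sigma\sin\phi$. Hence
\[
I=-i\sigma\sin(\phi-I)
\]
near $0$, and so throughout the strip.

This equation excludes $\re(\phi-I)=\pm\pi/2$ inside the strip. Thus
$|\re(\phi-I)|<\pi/2$, and $I$ is bounded on bounded sets. By Stieltjes
inversion the limit measure has density $\omega/\pi$, where
$\omega=\re I(\pi/2+iv)\in[0,\pi]$. Writing $\phi-I=\pi/2-\omega+iv_0$ on the
boundary, we obtain
\[
\omega=\sigma\sin\omega\,\sinh v_0,\qquad v=v_0-\sigma\cos\omega\,\cosh v_0 .
\]
If $\omega=0$, maximizing over $v_0$ gives $v\le v_*$. If $\omega>0$, then
$\sinh v_0>1/\sigma$ and $\sigma\cos\omega\cosh v_0\le\sqrt{1+\sigma^2}$, so
$v>v_*$. \done

\head{Statistical properties of $T$: long wires}
The moment expansion fails when $L$ reaches the localization length, which is of
order $M$. Theorem~1 does not. It applies because the law of ${\cal M}$ is
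invariant under conjugation by mode mixers, and a mixer at the outer end changes
neither $T$ nor $\tau$. In this section averages include the DMPK distribution
of $\tau$, and $g=g(L)$ is the conductance of an ordinary wire of length $L$.

\claim{Theorem 4}{For a symmetric DMPK wire of total length $2L$ with a barrier,}
\begin{equation}\label{ohm}
\av{|T-T'|}=o(\av{g(L)}),\qquad \av T=\bigl[\tfrac12+o(1)\bigr]\av{g(L)}
\end{equation}
{\it whenever $\sqrt\Gamma\min\{M,L\}\to\infty$, with no upper bound on $L$. If
also $L/M$ is bounded below, then $\av{|T-T'|}\to0$. For all $M$ and $L$, the
ratio $\av T/\av{g(L)}$ lies between $c\,\Gamma^{3/2}$ and $1$.}

\medskip{\it Proof.}
Take $S_1=S_2$ to be the reflection matrix of the half in (\ref{drift}) and
(\ref{cov}). Then $g=2p_1$ has drift $-[\beta g^2+(2-\beta)\tr\tau^2]/2$, and
$(dg)^2=2\tr\tau^2(1-\tau)\,dx$. Thus
\[
-\frac{d\av g}{dx}\le\frac{\beta\av{g^2}+\av g}2,\qquad
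\frac{d\av{g^2}}{dx}\le-\beta\av{g^3}+2\av g .
\]
Since $\av{g^3}\av g\ge\av{g^2}^2$, the ratio $R=\av{g^2}/\av g$ satisfies
\[
\frac{dR}{dx}\le-\frac{\beta R^2}2+\frac R2+2\le\frac{9-R^2}4 .
\]
By comparison, $\av g\le R\le3+4/x\le3+4M/L$. If samples are weighted by
$g/\av g$, the mean of $\chi$ is $R/(M\sqrt\Gamma)$, which tends to zero. As
$\epsilon$ is bounded, $\av{g\sqrt{\epsilon(\chi)}}=o(\av g)$. All the statements
now follow by averaging Corollary~1 over $\tau$. \done

Equation~(\ref{ohm}) is the classical rule for two equal resistors in series. It
holds although each of them may be an Anderson insulator. In the crossover
$L\sim M$, the full conductance distribution is that of a symmetric chaotic
cavity whose contacts have the DMPK eigenvalues.

At fixed $M$, the mean $\av{g(L)}$ decays as $e^{-L/L_c}$ up to subexponential
factors \cite{RMP}. A wire of length $2L$ then has mean conductance
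$e^{-2L/L_c}$ without the symmetry and $e^{-L/L_c}$ with it. {\it The decay
length of the mean is doubled}, for every $M$ and $\Gamma$.

This increase is due to rare samples. At fixed $M$ and $\Gamma$, as $g\to0$,
Eq.~(\ref{s}) gives $T/\|K(z_+)-K(z_-)\|^2\to1$ in probability. Here
$K(z_+)-K(z_-)=\sqrt\gamma\,X\sqrt\gamma$, where the law of $X$ does not depend
on $\tau$ and its diagonal entries are almost surely nonzero. The typical value
of $T$ is therefore of order $g^2$.

\head{Billiards}
We finally remove the hypothesis of isotropy for one family of ballistic
structures. Consider $(\Delta+k^2)\psi=0$ in a planar domain with Dirichlet
walls. We use standard facts about waveguides with straight ends, away from mode
thresholds \cite{NP}. Scattering solutions exist, and they are unique if there
is no trapped mode, that is, no nonzero square-integrable solution. This
condition is stable under small changes of $k$ and small smooth deformations of
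the walls, and $S$ depends smoothly on both.

Let $M>N$ and $M<k_0<M+1$. The strip $0<y<\pi$ has $M$ modes, with wave numbers
$k_m=(k^2-m^2)^{1/2}$. The lead is a narrower strip with $N$ modes, not at a
threshold. Avoiding countable sets, choose $k_0$ and the lead width so that in
each strip the wave numbers at $k_0$ are rationally independent. A {\it junction}
is a piecewise smooth domain which coincides with the lead on the far left and
with the wide strip on the far right, and has no trapped mode at $k_0$.

Choose a real $h\in C_c^\infty(\mathbb R)$ whose Fourier transform satisfies, at
$k_0$,
\begin{equation}\label{h}
\hat h(k_m+k_l)=0\quad(1\le m,l\le M),\qquad \hat h(k_m-k_{m+1})\ne0\quad(1\le m<M).
\end{equation}
This is possible because the two sets of frequencies are disjoint. Given
$\varepsilon>0$, let $n=\lfloor\varepsilon^{-3}\rfloor$, take rationally
independent $d_0,\dots,d_n>0$, and put $x_j=\ell(d_0+\dots+d_{j-1})$. To the
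right of the junction, deform the lower wall into
\[
y=\varepsilon\sum_{j=1}^nh(x-x_j),
\]
and reflect the whole structure in the line $x=x_{n+1}$. This billiard is
deterministic. Only $k$ is sampled, uniformly in $[k_0,k_0+\delta]$.

\claim{Theorem 5}{As $\ell\to\infty$, then $\delta\to0$, and then
$\varepsilon\to0$, the pair $(S_+,S_-)$ converges in law to that of the
isotropic model with $\beta=1$ and $\Gamma=1$ whose half is the junction followed
by a Haar distributed mode mixer. The reflection matrix of the junction on the
lead side can be made arbitrarily small. Consequently, for every $N$ there is a
sequence of left-right symmetric planar billiards with $N$-mode leads, and of
intervals of $k$, along which $(S_+,S_-)$ converges in law to two independent
COE matrices.}

{\it Proof. Step 1: long gaps.}
The parity blocks are the reflection matrices of the half billiard with a
Neumann or a Dirichlet end. It consists of pieces without trapped modes (the
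junction, the bumps and the end), separated by straight gaps. Keeping only
propagating modes in the gaps gives a finite linear system for the amplitudes.
Its determinant is a polynomial in the phase factors $\exp(i\ell d_jk_m)$ with
constant term $1$, so it is nonzero for almost all phases.

Suppose that the gaps grow, that $k$ and the phases converge, and that the
limiting system is nonsingular. We claim that $S_\pm$ converge to the values
given by this system. Take a scattering solution $\psi$. Let $\mu$ be $1$ plus
its $L^2$ norm on fixed bounded neighborhoods of the pieces, including a length
of straight guide on each side. The propagating amplitudes of $\psi/\mu$ are
bounded, and its evanescent part decays exponentially with the distance from the
pieces. By elliptic estimates, a subsequence converges near each piece to a
bounded solution for that piece, and the limiting amplitudes solve the system.

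If $\mu\to\infty$, the incoming amplitude of the limit is zero, so all its
amplitudes vanish. The limit is then a nonzero trapped mode of some piece, which
is impossible. Hence $\mu$ is bounded, and the claim follows. The same argument
shows that the composite has no trapped mode once the gaps are long.

{\it Step 2: sampling in $k$.}
The functions $1,k_1(k),\dots,k_M(k)$ are linearly independent, since the $k_m$
have different branch points. For every nonzero integer array $(c_{jm})$, the
analytic function $\sum c_{jm}d_jk_m(k)$ is therefore nonconstant. By the
Riemann--Lebesgue lemma, as $\ell\to\infty$ the phases become uniform,
independent of each other, and independent of $k$, as in quantum graphs
\cite{Barra}. Letting $\delta\to0$ sets $k=k_0$. By Step~1 the wide section is
now described by the transfer matrix
\[
\Lambda_n{\cal G}\Lambda_{n-1}\cdots{\cal G}\Lambda_0 .
\]
Here ${\cal G}$ belongs to one bump, and the $\Lambda_j$ are independent and
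uniform on the diagonal torus of $U(M)$. We identify $V\in U(M)$ with the
reflectionless transfer matrix ${\rm diag}(V,\bar V)$.

{\it Step 3: mixing without reflection.}
First-order perturbation of the wall gives
${\cal G}=1+\varepsilon X+O(\varepsilon^2)$. The forward and backward blocks of
$X$ have entries
\begin{equation}\label{X}
-\frac{i\,m\,l}{\pi\sqrt{k_mk_l}}\;\hat h(k_m\mp k_l).
\end{equation}
By (\ref{h}) the backward block vanishes. In the polar decomposition
${\cal G}=Ve^P$ we thus have $V=1+\varepsilon X+O(\varepsilon^2)\in U(M)$, and
$P=O(\varepsilon^2)$ has only backward blocks. With
$W_j=\Lambda_jV\cdots V\Lambda_0$, the total transfer matrix is
\[
W_n\exp(W_{n-1}^{-1}PW_{n-1})\cdots\exp(W_0^{-1}PW_0).
\]
Each entry of $\Lambda_j^{-1}P\Lambda_j$ carries the sum of two phases and has
mean zero. So each exponential is $1$, plus a martingale difference of size
$O(\varepsilon^2)$, plus $O(\varepsilon^4)$. The mean square distance of their
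product from $1$ is $O(n\varepsilon^4)\to0$.

To show that $W_n$ becomes Haar distributed we use the classical Fourier method
for random walks on compact groups \cite{KI}. Let $\varpi$ be a nontrivial
irreducible representation of $U(M)$, and let $\Pi$ project on its torus-fixed
vectors. Then $\av{\varpi(W_n)}=(\Pi\varpi(V)\Pi)^n$. For a unit vector $e$ in
the range of $\Pi$,
\[
\|\Pi\varpi(V)e\|^2=1-\varepsilon^2\sum_{m\ne l}|X_{ml}|^2\,
\|d\varpi(E_{ml})e\|^2+O(\varepsilon^3),
\]
because the matrix units $E_{ml}$ send $e$ into distinct weight spaces. By
(\ref{h}), the sum can vanish only if all $E_{m,m\pm1}$ annihilate $e$. Then $e$
would be fixed by $U(M)$, which is impossible. So $\Pi\varpi(V)\Pi$ has operator
norm at most $1-c_\varpi\varepsilon^2$. Since $n\varepsilon^2\to\infty$, we get
$\av{\varpi(W_n)}\to0$. The blocks $S_\pm$ are continuous functions of the
transfer matrix at almost every $W\in U(M)$, and the first assertion follows.

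{\it Step 4: removing direct reflection.}
Start from an abrupt step between the two widths, with the lower walls aligned.
Let $\psi$ be a bounded solution with no propagating part on the right, and put
\[
\Phi(x)=\int(|\psi_x|^2-|\psi_y|^2+k^2|\psi|^2)\,dy .
\]
Expanding in modes shows that $\Phi=0$ on the right and $\Phi\ge0$ on the left.
Multiplying the Helmholtz equation by $\bar\psi_x$ and integrating gives
Rellich's identity
\[
\Phi_{\rm right}=\Phi_{\rm left}+\int|\psi_x|^2\,dy ,
\]
the last integral being over the vertical wall. The reentrant corner contributes
nothing, since $|\nabla\psi|^2$ grows there only as the distance to the power
$-2/3$. Thus $\psi$ and its normal derivative vanish on the wall, and $\psi=0$ by
unique continuation. The step therefore has no trapped mode, and its reflection
matrix $r_0$ on the lead side has operator norm less than $1$.

Any such symmetric $r_0$ is mapped to $0$ by a transfer matrix $e^{X'}$ of the
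lead, where $X'$ has only backward blocks. By rational independence and the
analog of (\ref{X}), there is a profile $h'$ in the lead with first-order term
$X'$. Place $n'$ bumps $h'/n'$ in front of the step, separated by long gaps whose
phase factors are all close to $1$. Such gaps exist by Dirichlet's approximation
theorem. By Step~1 the transfer matrix of this row can be brought arbitrarily
close to $e^{X'}$, and the composite has no trapped mode. This is the required
junction.

For the last assertion, fix $N$, let $M\to\infty$, and choose junctions whose
reflection tends to zero. Theorem~1 applies as in Corollary~2, and a diagonal
choice of $\varepsilon$, $\delta$ and $\ell$ gives the sequence. \done

\head{Summary}
For an isotropic half and a mode-independent barrier, the independence of the
parity blocks need not be assumed: it follows when $g\ll M\sqrt\Gamma$. The
ensemble introduced for symmetric chaotic cavities, with contacts given by the
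transmission eigenvalues of the half, then also describes disordered and
localized conductors. This gives Ohm's law for the mean conductance of thick
symmetric wires across the localization crossover, and a doubled decay length
for any number of modes. The scaling equation (\ref{gen}) supplies the metallic
statistics for an arbitrary core.

Three limitations remain. For a general half with $g\to\infty$, Theorem~1
controls $T$ only to $o(g)$; the corrections of order one are proved here for
wires. Antiunitary mirror symmetry is not covered. Finally, the billiards of
Theorem~5 are built to mix the modes, and we make no claim about their classical
dynamics or about a general chaotic cavity.

\end{document}
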